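# What Retraining a Control Contraction Metric Can Gain: Exact Margins for Lipschitz and Gaussian Process Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a controller gains by recomputing its control contraction metric (CCM) after an unknown disturbance has been learned. In terms of the worst-case slope that can be tolerated, it gains nothing. For linear nominal dynamics, if each disturbance of a given slope has a state-dependent CCM of its own, then one constant metric handles all disturbances of any given smaller slope. The critical slope is the reciprocal of an optimal $H_\infty$ norm. For nonlinear dynamics and disturbances of small amplitude, the retrained and frozen margins again coincide. For linear nominal dynamics with a Gaussian process disturbance, we characterize when a CCM exists almost surely and locate the critical amplitude on large workspaces. Retraining leaves this amplitude unchanged for right-invertible plants, and raises it by at most an explicit factor in general. For the double integrator it raises it by exactly $2/\sqrt3$.

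## 1. Introduction

A common way to combine learning and control is to fit a model to data and then compute a certificate for the fitted model. Sun et al. (2021) use this approach for safe exploration. A robot estimates a state-dependent disturbance $d$ with a Gaussian process (GP) and tracks planned paths using a neural CCM. When the estimate moves beyond a robustness margin, the metric is retrained. This presumes that a new metric exists, and that retraining reaches disturbances which a well-chosen frozen metric would miss.

Consider the motivating example $\dot x_1=x_2+d(x_1,x_2)$, $\dot x_2=u$. For any $\gamma<1$, one constant metric handles all disturbances of slope at most $\gamma$. A retrained metric has much more freedom, since it may use complete knowledge of $d$ and vary arbitrarily fast with the state. How much rougher can $d$ then be? We will see that the answer differs for worst-case and GP disturbances.

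Our contributions are as follows. Firstly, for linear nominal dynamics we find the exact slope at which CCMs cease to exist (Theorem 1). Secondly, we give existence thresholds under a GP prior (Theorem 2 and Proposition 4). Thirdly, for nonlinear dynamics we construct a single disturbance such that any metric trained on it can be converted into a robust metric (Theorem 3).

**Related work.** CCMs are due to Manchester and Slotine (2017), and Sun et al. (2020) learn them with neural networks. The closest result to ours is Theorem 1 of Shima et al. (2025). It gives a matrix inequality that is necessary and sufficient for one constant metric to serve all Lipschitz nonlinearities in a Lur'e system. Our necessity theorem allows the metric to depend on both the state and the nonlinearity.

Khargonekar et al. (1990) identified quadratic stabilizability with an $H_\infty$ problem, and Rotea and Khargonekar (1989) showed that nonlinear feedback does not help in that problem. There too the certificate is constant and common to all uncertainties. Manchester and Slotine (2018) give sufficient differential $L_2$-gain conditions, and Theorem 3 is a converse for a condition of this type. Lopez and Slotine (2020) show that matched uncertainty preserves a CCM. For unmatched uncertainty, Lopez and Slotine (2021) assume one CCM for each model. We determine when the analogous assumption holds for Lipschitz balls and GP priors.

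## 2. Problem setup and notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\mathrm{sym}(G)=G+G^\top$, and $\partial_v$ for the derivative along $v$. The *slope* of $d$ is $\sup\|Dd\|$, where $Dd$ is the Jacobian. The dynamics are
$$\dot x=f(x)+B(x)u+E\,d(Cx),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad d:\mathbb R^r\to\mathbb R^q,\tag{1}$$
with $f,B$ smooth and $d$ of class $C^1$. The theory in Sun et al. (2021) has $C=E=I$. In their experiment, $Cx$ is the position. We fix a rate $\lambda>0$.

**Definition.** A *CCM for $d$* on an open set $\mathcal X$ is a $C^1$ symmetric matrix function $W$, bounded and uniformly positive definite, such that
$$p^\top\big(-\partial_{\dot x}W+\mathrm{sym}(JW)+2\lambda W\big)p<0\tag{2}$$
for all $x\in\mathcal X$, $u\in\mathbb R^m$ and $p\ne0$ with $B(x)^\top p=0$. Here $J$ is the Jacobian in $x$ of the right side of (1).

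This is condition (9) of Manchester and Slotine (2017) for a time-invariant dual metric $W=M^{-1}$. It is equivalent to conditions (2)–(3) of Sun et al. (2020), which enter their training loss.

**Overview of the method.** At some states the input has no first-order influence on a given covector $p$. There, (2) involves only a block of $W$ that is constant along directions in which the state can move arbitrarily fast. A small oscillating disturbance creates many such states with the same block and different velocities. Averaging (2) over them gives an inequality for the nominal velocity and the worst-case Jacobian, which is the inequality that a robust metric must satisfy.

## 3. Linear nominal dynamics and worst-case margin

**Assumption 1.** We have $f(x)=Ax$, $B$ is constant, $(A,B)$ is controllable, and $C$ has rank $r\ge1$. The state space is $\mathcal X=\{x:Cx\in\mathcal Y\}$, where the workspace $\mathcal Y\subseteq\mathbb R^r$ is an open convex neighborhood of $0$.

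Put $A_\lambda=A+\lambda I$. Let $\gamma_*$ be the supremum of the $\gamma\ge0$ for which some constant $W\succ0$ and scalar $\tau$ satisfy
$$2p^\top W(A_\lambda^\top p+C^\top w)+\tau\big(\gamma^2|E^\top p|^2-|w|^2\big)<0\quad\text{for all }(p,w)\ne0\text{ with }B^\top p=0.\tag{3}$$
Taking $p=0$ shows that $\tau>0$, and controllability gives $\gamma_*\in(0,\infty]$. By the bounded real lemma and Finsler's lemma (Boyd et al., 1994),
$$1/\gamma_*=\inf\big\{\|C(sI-A_\lambda-BK)^{-1}E\|_{H_\infty}:A_\lambda+BK\text{ is Hurwitz}\big\}.\tag{4}$$

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) If $\gamma<\gamma_*$, one constant matrix is a CCM for every $d$ of slope at most $\gamma$.*

*(b) If $\gamma>\gamma_*$ and $\psi>0$, there is a smooth $d^\dagger$, compactly supported in $\mathcal Y$, with slope below $\gamma$ and $|d^\dagger|<\psi$, such that no $d$ in a $C^1$ neighborhood of $d^\dagger$ has any CCM.*

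**Proof (sketch).** Part (a) is the known direction. For (b), duality in (3) yields finitely many rank-one Jacobians that no constant metric can handle together. We plant each of them in several small bumps, arranged so that the derivative of the metric cancels on average. The full proof is in Appendix B.

**Remark.** The bad disturbances contain an open set. If estimates converge in $C^1$ to a member of that set, retraining eventually becomes infeasible, whatever the network architecture.

## 4. Gaussian process disturbances and existence thresholds

**Assumption 2.** The coordinates of $g:\mathbb R^r\to\mathbb R^q$ are i.i.d. centered stationary GPs with $C^1$ paths and a spectral density. The gradient of each coordinate has covariance $I$.

After scaling, this covers squared-exponential kernels and Matérn kernels of smoothness greater than one.

Let $\mathcal S$ be the smallest subspace that contains $\operatorname{im}B$ and satisfies $A(\mathcal S\cap\ker C)\subseteq\mathcal S$. This is the strongly reachable subspace of geometric control (Trentelman et al., 2001). Put $k=\dim C\mathcal S$. We have $k\geq1$, since otherwise $\mathcal S\subseteq\ker C$ would be $A$-invariant, contrary to controllability. It is classical that $k$ is the normal rank of $C(sI-A)^{-1}B$, so $k=r$ means that the plant is right-invertible. If $C=I$, then $k=\operatorname{rank}B$.

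Below, "w.h.p." means on an event whose probability tends to one as $L\to\infty$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $\mathcal Y_1$ be a bounded workspace.*

*(a) For fixed $\sigma>0$ and $\mathcal Y=\mathcal Y_1$, the disturbance $\sigma g$ has a CCM almost surely if and only if $\gamma_*=\infty$.*

*Now let $\mathcal Y=L\mathcal Y_1$ and $d=\alpha g/\sqrt{2\log L}$, with $\alpha>0$ fixed.*

*(b) If $\alpha<\gamma_*/\sqrt r$, one nonrandom constant matrix is w.h.p. a CCM. If $\alpha>\gamma_*/\sqrt r$, w.h.p. there is no constant CCM.*

*(c) If $\alpha>\gamma_*/\sqrt k$, w.h.p. there is no CCM at all.*

The proof is in Appendix C. By (4), the condition in (a) is almost disturbance decoupling with decay rate $\lambda$. Thus, whenever retraining is sure to be feasible, a bound on the slope already suffices to choose a constant metric.

By (b) and (c), exact knowledge of $d$ and an arbitrary state-dependent metric raise the tolerable amplitude by a factor of at most $\sqrt{r/k}$. For right-invertible plants the threshold is exactly $\gamma_*/\sqrt r$, with or without retraining.

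## 5. Nonlinear nominal dynamics and retraining

We now allow any smooth drift, which may include the current estimate of the disturbance.

**Assumption 3.** We have $C=E=I$, $x=(\eta,z)\in\mathbb R^l\times\mathbb R^m$ with $l,m\ge1$, and $B(x)=\begin{bmatrix}0\\ b(x)\end{bmatrix}$ with $b(x)$ invertible.

The car of Sun et al. (2021) has an input matrix of this form. Let $F$ denote the first $l$ components of $f$, with partial Jacobians $F_\eta,F_z$. Fix a compact set $\mathcal K$, and let $\mathcal K_\psi$ be its open $\psi$-neighborhood. Let $\mathcal D(\gamma,\psi)$ be the set of smooth $d$ with slope at most $\gamma$ and $|d|\le\psi$. With $\sup\emptyset=0$, define
$$\gamma_{\rm retrained}=\sup\{\gamma>0:\text{for some }\psi>0,\text{ each }d\in\mathcal D(\gamma,\psi)\text{ has its own CCM on }\mathcal K_\psi\},$$
$$\gamma_{\rm frozen}=\sup\{\gamma>0:\text{for some }\psi>0,\text{ all }d\in\mathcal D(\gamma,\psi)\text{ share one CCM on }\mathcal K_\psi\}.$$

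**Theorem 3.** *Under Assumption 3, $\gamma_{\rm retrained}=\gamma_{\rm frozen}$. Both equal the supremum of the $\gamma>0$ for which there are a scalar function $\tau$ and a $C^1$ function $H\succ0$, with $\partial_zH=0$ near $\mathcal K$, such that*
$$\begin{bmatrix}-\partial_FH+\mathrm{sym}(F_\eta H)+2\lambda H+\tau(\gamma^2I-F_zF_z^\top)&H\\ H&-\tau I\end{bmatrix}\prec0\quad\text{on }\mathcal K.\tag{5}$$
*Moreover, for $0<\gamma<\gamma'$ and $\psi>0$ there is $d^\dagger\in\mathcal D(\gamma',\psi)$ such that the upper-left $l\times l$ block of every CCM for $d^\dagger$ on $\mathcal K_\psi$ solves (5) for some $\tau$.*

The proof is in Appendix D. For fixed $\gamma$, condition (5) is convex in $(H,\tau)$. The best margin that any retraining scheme can guarantee against small model updates is therefore determined by a convex problem posed in advance.

## 6. Examples

**The obstruction is invisible to linearization at equilibria.** Consider
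$$\dot x_1=x_2+d(y),\qquad\dot x_2=x_3,\qquad\dot x_3=u,\qquad y=2x_1-2x_2+x_3.$$
The pair $(A+E\Delta C,B)$ is controllable for every real $\Delta$, because a left eigenvector orthogonal to $B$ would require $2\Delta^2-2\Delta+1=0$. On the other hand, $y=(2/s)d+(s-2+2/s)x_2$ in the Laplace domain. Every stable closed loop thus has gain $\sqrt2$ at $s=1+i$, and (4) with the maximum principle gives $\gamma_*\le1/\sqrt2$. So some disturbance of slope below $0.71$ rules out all CCMs, although every equilibrium has a controllable linearization.

**Retraining can help against a GP.** For the motivating example, $r=2$ and $k=1$. Condition (3) reduces to $W_{12}+\lambda W_{11}+\gamma\sqrt{W_{11}^2+W_{12}^2}<0$, so $\gamma_*=1$.

**Proposition 4.** *Let $\dot x_1=x_2+d(x)$, $\dot x_2=u$ on $(-L,L)^2$, with $d=\alpha g/\sqrt{2\log L}$ and $g$ as in Assumption 2. W.h.p. a CCM exists if $\alpha^2<2/3$, and w.h.p. none exists if $\alpha^2>2/3$.*

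The proof is in Appendix E. The table compares the two kinds of metric on this example.

| Metric | Critical worst-case slope | Critical GP amplitude $\alpha$ |
|---|---|---|
| Constant | $1$ | $\sqrt{1/2}$ |
| Retrained, state-dependent | $1$ | $\sqrt{2/3}$ |

## 7. Discussion and Future Work

In the settings above, retraining does not improve the worst-case slope margin, and it improves the GP threshold by a bounded factor. Several questions remain.

- For $k<r$ we have the exact GP threshold only in Proposition 4. That example shows that it can lie strictly between the bounds of Theorem 2.
- Our results concern Riemannian metrics and unrestricted inputs. They do not rule out tracking with other certificates.
- We studied existence only. Retraining may still improve the condition number of the metric, and with it the width of the tracking tube.

## References

- R. Adler and J. Taylor. *Random Fields and Geometry*. Springer, 2007.
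- V. Bogachev. *Gaussian Measures*. AMS, 1998.
- S. Boyd, L. El Ghaoui, E. Feron and V. Balakrishnan. *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.
- P. Khargonekar, I. Petersen and K. Zhou. Robust stabilization of uncertain linear systems: quadratic stabilizability and $H^\infty$ control theory. *IEEE TAC*, 1990.
- B. Lopez and J.-J. Slotine. Contraction metrics in adaptive nonlinear control. arXiv:1912.13138, 2020.
- B. Lopez and J.-J. Slotine. Universal adaptive control of nonlinear systems. arXiv:2012.15815, 2021.
- I. Manchester and J.-J. Slotine. Control contraction metrics: convex and intrinsic criteria for nonlinear feedback design. *IEEE TAC*, 2017.
- I. Manchester and J.-J. Slotine. Robust control contraction metrics: a convex approach to nonlinear state-feedback $H^\infty$ control. *IEEE Control Systems Letters*, 2018.
- M. Rotea and P. Khargonekar. Stabilization of uncertain systems with norm bounded uncertainty: a control Lyapunov function approach. *SIAM J. Control Optim.*, 1989.
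- R. Shima, A. Davydov and F. Bullo. Contractivity analysis and control design for Lur'e systems: Lipschitz, incrementally sector bounded, and monotone nonlinearities. arXiv:2503.20177, 2025.
- J. Sturm and S. Zhang. On cones of nonnegative quadratic functions. *Math. Oper. Res.*, 2003.
- D. Sun, S. Jha and C. Fan. Learning certified control using contraction metric. arXiv:2011.12569, 2020.
- D. Sun, M. J. Khojasteh, S. Shekhar and C. Fan. Uncertainty-aware safe exploratory planning using Gaussian process and neural control contraction metric. arXiv:2105.06567, 2021.
- H. Trentelman, A. Stoorvogel and M. Hautus. *Control Theory for Linear Systems*. Springer, 2001.

## Appendix A. Contact points

Fix a subspace $T\ne0$ of $\mathbb R^r$ and bases of $T$ and $T^\perp$. Orthants are open and refer to these bases. Given $e\in\mathbb R^q$ and $w\in\mathbb R^r$, call $y$ a *contact point* of $d$ for $(e,w)$ if
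$$\nu(y):=Dd(y)^\top e-w\in T^\perp.$$
Its *residual* is $(d(y),\nu(y))\in\mathbb R^q\times T^\perp$. The point is *regular* if $d$ is smooth near $y$ and the Hessian of $e^\top d$ along $T$ is nonsingular at $y$. We use two elementary facts.

**(F1)** If $y$ is a regular contact point of $d$, every function sufficiently $C^1$-close to $d$ near $y$ has a contact point on $y+T$ that is close to $y$ and has nearly the same residual. Indeed, a nondegenerate zero of the $T$-component of $\nu$ survives small continuous perturbations, by Brouwer's theorem.

**(F2)** A finite set that meets every orthant has $0$ in its convex hull. Otherwise some linear functional is positive on the set, whereas each linear functional is nonpositive on some orthant.

The next lemma prescribes a Jacobian using little amplitude, as is usual in convex integration.

**Lemma 5.** *Let $e\ne0$, $\gamma>|w|/|e|$ and $\rho>0$, and let $\omega$ be an orthant of $\mathbb R^q\times T^\perp$. There is a smooth $h$ of slope below $\gamma$, supported in $\{|y|<\rho\}$, for which $0$ is a regular contact point with residual in $\omega$.*

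**Proof.** Take a smooth $\varrho$ with $\varrho(t)=t$ near $0$, $|\varrho'|\le1$, and $\varrho(t)=0$ for $t\ge\rho/2$. The map $\theta(y)=\varrho(|y|)y/|y|$ is the identity near $0$ and has slope at most one. Choose $(a,\nu)\in\omega$ and a smooth $\chi$, supported in $\{|y|<\rho\}$, that equals $a+e(\nu^\top y+|y|^2)/|e|^2$ near $0$. Then $h=ew^\top\theta/|e|^2+\epsilon\chi$ has residual $\epsilon(a,\nu)$, and $e^\top h$ has Hessian $2\epsilon I$ at $0$. Its slope is below $\gamma$ for small $\epsilon>0$. ∎

## Appendix B. Proof of Theorem 1

For (a), put $w=Dd(Cx)^\top E^\top p$ in (3). The term multiplied by $\tau$ is nonnegative, and (2) follows.

For (b) we need three lemmas. The first uses semidefinite duality and the rank-one decomposition of Sturm and Zhang (2003).

**Lemma 6.** *If $\gamma_*<\infty$, there are finitely many pairs $(p_i,w_i)$ with $p_i\ne0$ such that, with $e_i=E^\top p_i$ and $v_i=A_\lambda^\top p_i+C^\top w_i$,*
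$$B^\top p_i=B^\top v_i=0,\qquad|w_i|\le\gamma_*|e_i|,\qquad\sum_ip_i^\top Wv_i\ge0\ \text{ for all }W\succeq0.$$
*At least one $e_i$ is nonzero.*

**Proof.** Feasibility of (3) is open in $\gamma$, so it fails at $\gamma_*$. Let $\Lambda(W,\tau)$ be the form in (3) on $\ker B^\top\times\mathbb R^r$, with $\gamma=\gamma_*$. As $W$ ranges over symmetric matrices and $\tau$ over $\mathbb R$, the matrices $\mathrm{diag}(W,-\Lambda(W,\tau))$ form a subspace that misses the positive definite cone. Some nonzero positive semidefinite matrix is therefore orthogonal to this subspace.

Write its diagonal blocks as $Q$ and $\begin{bmatrix}U\\V\end{bmatrix}\begin{bmatrix}U\\V\end{bmatrix}^\top$, with $B^\top U=0$. With $G=A_\lambda^\top U+C^\top V$, orthogonality says
$$\mathrm{sym}(GU^\top)=Q\succeq0,\qquad\|V\|_F=\gamma_*\|E^\top U\|_F.$$
Here $U\neq0$, since otherwise both blocks vanish.

Replace $V$ by $VU^+U$, where $U^+$ is the pseudoinverse. This preserves $Q$, does not increase $\|V\|_F$, and gives $G=GU^+U$. Since $B^\top QB=0$ and $Q\succeq0$, we get $0=B^\top Q=B^\top GU^\top$. Hence $B^\top G=B^\top GU^\top(U^+)^\top=0$.

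The symmetric matrix $\gamma_*^2U^\top EE^\top U-V^\top V$ has nonnegative trace. It is orthogonally similar to a matrix with constant, hence nonnegative, diagonal. Multiply $U$ and $V$ on the right by the corresponding orthogonal matrix, let $p_i,w_i$ be their columns, and discard the zero pairs. This gives the displayed properties.

If all $e_i$ vanished, so would all $w_i$. Then $\sum_ip_i^\top WA_\lambda^\top p_i\ge0$ for all $W\succ0$, contradicting the feasibility of (3) at $\gamma=0$. ∎

The second lemma extends the familiar fact that the unactuated block of a CCM does not depend on the actuated coordinates.

**Lemma 7.** *If $W$ is a CCM for some $d$ and $p,p'\in\ker B^\top$, then $p^\top Wp'$ and its gradient are constant on $\mathcal X\cap\mathcal S$.*

**Proof.** By polarization it suffices to treat $\mu=p^\top Wp$ with $p\ne0$. Condition (2) reads
$$-\nabla\mu(x)^\top\big(Ax+Bu+Ed(Cx)\big)+2p^\top W(x)\big(A_\lambda^\top p+C^\top Dd(Cx)^\top E^\top p\big)<0.\tag{6}$$
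Let $\mathcal N$ be the subspace of all $v$ with $\partial_v\mu\equiv0$ on $\mathcal X$. Since $u$ is arbitrary, $\operatorname{im}B\subseteq\mathcal N$.

Let $v\in\mathcal N\cap\ker C$ and $x\in\mathcal X$. The line $x+tv$ lies in $\mathcal X$, and $\nabla\mu$ and $C(x+tv)$ are constant on it. As $W$ is bounded, (6) gives $-t\,\nabla\mu(x)^\top Av+O(1)<0$ for all real $t$. Hence $Av\in\mathcal N$.

It follows that $\mathcal S\subseteq\mathcal N$. Since $\mathcal X$ is open and convex, $\mu(x+\xi)=\mu(\xi)$ for $x\in\mathcal X\cap\mathcal S$ and all small $\xi$, which proves the claim. ∎

**Lemma 8.** *Let $\gamma_*<\infty$ and $T=C\mathcal S$. Suppose that, for each $i$ with $e_i\ne0$ and each orthant of $T\times\mathbb R^q\times T^\perp$, the function $d$ has a contact point $y\in T\cap\mathcal Y$ for $(e_i,w_i)$ with $(y,d(y),\nu(y))$ in that orthant. Then $d$ has no CCM. If the hypothesis holds with $T=\mathbb R^r$ instead, then $d$ has no constant CCM.*

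**Proof.** Suppose $W$ is a CCM, and put $\mu_i=p_i^\top Wp_i$. Let $\iota:T\to\mathcal S$ be a linear right inverse of $C$. At a contact point $y\in T\cap\mathcal Y$ we have $B^\top C^\top\nu(y)=0$, because $\operatorname{im}CB\subseteq T$. So $v_i+C^\top\nu(y)\in\ker B^\top$. By Lemma 7, inequality (6) at $x=\iota y$, $u=0$ becomes
$$-\nabla\mu_i(0)^\top\big(A\iota y+Ed(y)\big)+2p_i^\top W(0)\big(v_i+C^\top\nu(y)\big)<0.\tag{7}$$

The left side is affine in $(y,d(y),\nu(y))$. If $e_i\ne0$, averaging by (F2) gives $p_i^\top W(0)v_i<0$. If $e_i=0$, then $w_i=0$ and every $y$ is a contact point with $\nu=0$. Averaging with the points and weights of an index with nonzero $e_i$ gives the same conclusion. Summing over $i$ contradicts Lemma 6.

For constant $W$, the same argument applies with $\mathbb R^n$ in place of $\mathcal S$. ∎

To prove (b), take $T=C\mathcal S$. For each $i$ with $e_i\ne0$ and each orthant $\omega_0\times\omega$ of $T\times(\mathbb R^q\times T^\perp)$, choose a different point of $\omega_0\cap\mathcal Y$. Center there the bump of Lemma 5 for $(e_i,w_i,\omega)$. Take $\rho<\psi/\gamma$ small enough that the supports are disjoint and lie in $\mathcal Y$.

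The sum $d^\dagger$ of these bumps has the required slope and size. By (F1), the hypothesis of Lemma 8 holds throughout a $C^1$ neighborhood of $d^\dagger$. ∎

## Appendix C. Proof of Theorem 2

**Part (a).** The slope of $g$ on $\mathcal Y_1$ is almost surely finite, so Theorem 1(a) covers the case $\gamma_*=\infty$.

If $\gamma_*<\infty$, by Theorem 1(b) it suffices to show that $g$ has full support in $C^1$ of a closed ball containing $\mathcal Y_1$. The support of a centered Gaussian measure is a closed subspace. If it were proper, some nonzero continuous functional would vanish on $g$ almost surely. Its components are compactly supported distributions. Zero variance forces their Fourier transforms to vanish almost everywhere on the set where the spectral density is positive. These transforms are entire, so they vanish identically. Smooth functions are dense in $C^1$, so the functional is zero, a contradiction.

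**Gaussian estimates.** Put $\sigma=\alpha/\sqrt{2\log L}$. We use two standard inequalities.

- *Borell–TIS* (Adler and Taylor, 2007). An almost surely bounded centered Gaussian process with variances at most $v^2$ has $\mathbb E\sup<\infty$ and $\mathbb P(\sup>\mathbb E\sup+t)\le e^{-t^2/2v^2}$.
- *Cameron–Martin* (Bogachev, 1998). For a centered Gaussian element $Z$, a symmetric Borel set $S$, and a shift $h$ of Cameron–Martin norm $\|h\|$, we have $\mathbb P(Z\in S+h)\ge e^{-\|h\|^2/2}\,\mathbb P(Z\in S)$.

Let $Z$ be a continuous centered stationary Gaussian field with values in a finite-dimensional normed space. Let $v^2$ be the largest variance of a norm-one functional of $Z(0)$. The first inequality gives, for fixed $a>0$,
$$\mathbb P\Big(\sup_{\text{unit cube}}\sigma\|Z\|\ge a\Big)\le L^{-a^2/(\alpha v)^2+o(1)}.\tag{8}$$

For $Z=Dg$ we have $v=1$. If $\alpha\sqrt r<\gamma<\gamma_*$, a union bound over $O(L^r)$ cubes shows that w.h.p. $d$ has slope at most $\gamma$ on $\mathcal Y$. Theorem 1(a) then gives the first claim of (b).

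For the remaining claims, write $g=\kappa*\xi$, where $\xi$ is $\mathbb R^q$-valued white noise and $\hat\kappa$ is proportional to the square root of the spectral density. Then $\kappa$ is real and even, lies in the Sobolev space $H^1$, and satisfies $\int\nabla\kappa\nabla\kappa^\top=I$.

**Lemma 9.** *Let $T,e,w,\gamma,\omega$ be as in Lemma 5. There is $\phi\in C_c^\infty(\mathbb R^r,\mathbb R^q)$ with $\|\phi\|_{L^2}<\gamma$ such that $0$ is a regular contact point of $\kappa*\phi$ with residual in $\omega$.*

**Proof.** Put $\Delta=ew^\top/|e|^2$ and $\phi_0=-\Delta\nabla\kappa$. Then $\|\phi_0\|_{L^2}=|w|/|e|$, and $\kappa*\phi_0$ has value $0$ and Jacobian $\Delta$ at $0$. This value and Jacobian depend continuously on $\phi_0\in L^2$.

The map from $\phi\in C_c^\infty$ to the second-order Taylor polynomial of $\kappa*\phi$ at $0$ is onto. Otherwise a nonzero constant-coefficient differential operator would annihilate $\kappa$, which is impossible because $\hat\kappa\ne0$ on a set of positive measure. Fix a linear right inverse of this map.

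Approximate $\phi_0$ by a function in $C_c^\infty$. Using the right inverse, make a small correction so that the value is $\epsilon a$ and the Jacobian is $\Delta+\epsilon e\nu^\top/|e|^2$, with $(a,\nu)\in\omega$ and $\epsilon>0$ small. A further small correction of the second derivatives makes the contact point regular. ∎

The next lemma is a counting argument of Erdős–Rényi type.

**Lemma 10.** *In the setting of Lemma 9, there are a constant $R$, an event $\Omega$ of probability tending to one, and events $\Omega_y$ for the centers $y$ of unit balls contained in $\mathcal Y$, such that:*

1. *$\mathbb P(\Omega_y)\ge\frac12L^{-\gamma^2/\alpha^2}$ for large $L$;*
2. *events $\Omega_y$ whose centers are at mutual distances greater than $R$ are independent;*
3. *on $\Omega\cap\Omega_y$, the function $d$ has a contact point on $y+T$, within distance one of $y$, with residual in $\omega$.*

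**Proof.** Let $h=\kappa*\phi$. By (F1), there is $\epsilon>0$ such that the conclusion of item 3 holds whenever $d(y+\cdot)$ is within $3\epsilon$ of $h$ in $C^1$ of the unit ball.

Choose $\kappa'\in C_c^\infty$ close to $\kappa$ in $H^1$, and put $d'=\sigma\kappa'*\xi$ and $h'=\kappa'*\phi$. The field $(\kappa-\kappa')*\xi$ is stationary with $C^1$ paths, and its value and Jacobian have arbitrarily small variance. By (8) and a union bound, we can choose $\kappa'$, independently of $L$, so that
$$\Omega=\{\|d-d'\|_{C^1(\overline{\mathcal Y})}<\epsilon\}$$
holds w.h.p. By Cauchy–Schwarz we can also ensure $\|h-h'\|_{C^1}<\epsilon$.

Let $\Omega_y$ be the event that $d'(y+\cdot)$ is within $\epsilon$ of $h'$ in $C^1$ of the unit ball. Item 3 follows from the triangle inequality, and item 2 from the compact support of $\kappa'$. For the field $d'$, the shift $h'$ has Cameron–Martin norm at most $\gamma/\sigma$. The unshifted $\epsilon$-ball has probability tending to one because $\sigma\to0$. This gives item 1. ∎

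**Part (c).** Take $T=C\mathcal S$ and $\gamma_*<\gamma<\alpha\sqrt k$. Fix $i$ with $e_i\ne0$ and an orthant $\omega_0\times\omega$. There are at least $cL^k$ centers in $T$, more than $R$ apart, whose unit balls lie in $\mathcal Y$ and meet $T$ only inside $\omega_0$. Apply Lemma 10 to $(e_i,w_i,\omega)$. The probability that none of the corresponding events $\Omega_y$ occurs is at most
$$\exp\big(-\tfrac c2L^{k-\gamma^2/\alpha^2}\big)\to0.$$
There are finitely many indices and orthants, so the hypothesis of Lemma 8 holds w.h.p.

The same argument with $T=\mathbb R^r$ proves the second claim of (b). ∎

## Appendix D. Proof of Theorem 3

Let $H$ and $W_{\eta z}$ be the upper blocks of $W$, and let $G$ be the first $l$ components of $f+d$. Since $u$ is arbitrary, (2) is equivalent to $\partial_zH=0$ together with
$$-p^\top(\partial_GH)p+2p^\top H(\lambda p+G_\eta^\top p)+2p^\top W_{\eta z}G_z^\top p<0\qquad(0\ne p\in\mathbb R^l).\tag{9}$$
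For each $x$, define two quadratic forms in $(p,w)\in\mathbb R^l\times\mathbb R^l$:
$$q_0=-p^\top(\partial_FH)p+2p^\top H(\lambda p+F_\eta^\top p+w),\qquad q_1=\gamma^2|p|^2-|F_z^\top p|^2-|w|^2.$$
Condition (5) says that $q_0+\tau q_1$ is negative definite.

**Step 1: a solution of (5) gives a frozen metric.** Condition (5) is open, is convex in $\tau$, and forces $\tau>0$. By a partition of unity we may take $\tau$ smooth. Set $W_{\eta z}=-\tau F_z$, and take the lower-right block of $W$ to be a large multiple of $I$, so that $W\succ0$ near $\mathcal K$.

Suppose that at $x\in\mathcal K$ we have $d(x)=0$ and $\|Dd(x)\|\le\gamma$. Write $G_\eta^\top p=F_\eta^\top p+w$ and $G_z^\top p=a+w'$, where $a=F_z^\top p$. Then $|w|^2+|w'|^2\le\gamma^2|p|^2$, and the left side of (9) is
$$q_0-2\tau a^\top(a+w')\le q_0+\tau(|w'|^2-|a|^2)\le q_0+\tau q_1<0.$$
The states, Jacobians and unit vectors $p$ range over a compact set. So the inequality persists for $x\in\mathcal K_\psi$ and $|d(x)|\le\psi$ when $\psi$ is small. Hence $\gamma\le\gamma_{\rm frozen}$.

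Clearly $\gamma_{\rm frozen}\le\gamma_{\rm retrained}$. All the equalities will therefore follow from the last assertion of the theorem, which we now prove.

**Step 2: a periodic pattern.** Take $T=\{0\}\times\mathbb R^m$. We construct a smooth periodic $\Phi:\mathbb R^n\to\mathbb R^l$ of slope below $\gamma'$, and a constant $c>0$, with the following property. For every $x_0\in\mathbb R^n$, unit $p\in\mathbb R^l$, $v\in\mathbb R^n$ with $|v|\le\gamma$, and orthant of $\mathbb R^m\times\mathbb R^l\times\mathbb R^l$, there is $\zeta\in\mathbb R^m$ with $|\zeta|\le1/c$ such that:

- $x_0+(0,\zeta)$ is a contact point of $\Phi$ for $(p,v)$;
- the vector formed by $\zeta$ and the residual lies in the orthant, with all coordinates of modulus at least $c$;
- the $z$-Hessian of $p^\top\Phi$ there has all singular values at least $c$.

For each $(\eta_0,p,v)$ with $\eta_0\in[0,1]^l$, and each orthant $\omega$ for the residual, Lemma 5 gives a bump of radius $1/4$ centered at $(\eta_0,0)$. By the implicit function theorem, the same bump serves all $(\eta_0',p',v')$ in a compact neighborhood. That is, it has a continuously varying regular contact point on $\{\eta=\eta_0'\}$, inside its support, with residual in $\omega$. Finitely many such neighborhoods cover the parameter set for every $\omega$. We obtain bumps $h_1,\dots,h_N$ with uniform lower bounds on the residual coordinates and singular values.

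Translate $h_j$ by $j$ in the first $z$-coordinate, and sum over $j$ and over all translations in $\mathbb Z^l\times N\mathbb Z^m$. The supports are disjoint, so the sum $\Phi$ has slope below $\gamma'$. Periodicity in $\eta$ covers all $x_0$. Periodicity in $z$ lets us give each coordinate of $\zeta$ either sign, with modulus in $[1,N+1]$.

**Step 3: averaging.** Put $d^\dagger(x)=(\epsilon\Phi(x/\epsilon),0)$, which lies in $\mathcal D(\gamma',\psi)$ for small $\epsilon$. The constants in $O(\epsilon)$ below depend only on $\Phi$, $c$, $F$ and $\mathcal K$. In particular, $\epsilon$ is chosen independently of the metric.

Let $W$ be a CCM for $d^\dagger$ on $\mathcal K_\psi$. Take $x\in\mathcal K$ and $(p,w)$ with $|p|=1$ and $q_1\ge0$. Apply Step 2 with $x_0=x/\epsilon$, $v=(w,-F_z(x)^\top p)$, and any orthant. Consider the equation
$$\Phi_z\big(x_0+(0,\zeta')\big)^\top p+F_z\big(x+\epsilon(0,\zeta')\big)^\top p=0.$$
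At $\zeta'=\zeta$, its left side is $O(\epsilon)$ and its derivative has an inverse of norm at most $2/c$. Its second derivatives are bounded nearby. By the quantitative inverse function theorem, it has a solution $\zeta'=\zeta+O(\epsilon)$.

At $x'=x+\epsilon(0,\zeta')$ we thus have $G_z^\top p=0$. The segment from $x$ to $x'$ lies in $\mathcal K_\psi$, so $H$ and its derivatives agree at the two points. Hence (9) gives
$$-p^\top\big(\partial_{G(x')}H\big)(x)\,p+2p^\top H(x)\big(\lambda p+G_\eta(x')^\top p\big)<0.\tag{10}$$

By Taylor's theorem, the vector
$$\Big(\zeta',\ \ \frac{G(x')-F(x)}{\epsilon}-F_z(x)\zeta',\ \ G_\eta(x')^\top p-F_\eta(x)^\top p-w\Big)$$
differs by $O(\epsilon)$ from the vector in Step 2. For small $\epsilon$ it lies in the chosen orthant. By (F2), some convex combination of these vectors, one for each orthant, is zero. With those weights, $G(x')$ averages to $F(x)$ and $G_\eta(x')^\top p$ averages to $F_\eta(x)^\top p+w$. Averaging (10) gives $q_0(p,w)<0$.

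**Step 4: the multiplier.** A nonzero pair with $q_1\ge0$ has $p\neq0$, so $q_0<0$ on all such pairs. The strict S-lemma states that this implies $q_0+\tau q_1\prec0$ for some $\tau\ge0$ (Boyd et al., 1994, Section 2.6; when $q_1\preceq0$ it is Finsler's lemma). This is (5) at $x$. ∎

## Appendix E. Proof of Proposition 4

Put $G=x_2+d$. As in (9), the CCM condition says that $\mu=W_{11}$ depends only on $x_1$ and
$$-\mu'G+2(\lambda+\partial_1d)\mu+2(1+\partial_2d)W_{12}<0.\tag{11}$$
Call a point *critical* if $\partial_2d=-1$ there. By (8), there is a constant $c_0$ such that w.h.p. $|d|\le c_0$ on $[-L,L]^2$.

**Nonexistence for $\alpha^2>2/3$.** Choose $\beta$ with $\max(1,\alpha^{-2})<\beta<3/2$. Apply Lemma 10 with $T$ the $x_2$-axis, $e=1$, $w=(0,-1)$, $\gamma=\alpha\sqrt\beta$, and $\omega$ the positive orthant. The resulting contact points are critical and have $\partial_1d>0$.

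Use a grid of centers with fixed spacing greater than $R$ in the region $|x_1|\le L/2$, $L/4\le|x_2|\le L/2$. In a given column, events $\Omega_y$ occur both above and below the $x_1$-axis with probability at least $cL^{2-2\beta}$. The columns are independent, their number is of order $L$, and $3-2\beta>0$. So w.h.p. some vertical line carries two critical points with $\partial_1d>0$ and opposite signs of $G$. At both, (11) requires $\mu'G>0$, which is impossible.

**Existence for $\alpha^2<2/3$.** Take $d'$ as in the proof of Lemma 10, so that w.h.p. $\|d-d'\|_{C^1}<\epsilon$. Call a closed unit lattice square *bad* if $|\partial_2d'|\ge1-\epsilon$ somewhere on it. W.h.p. every square containing a critical point of $[-L,L]^2$ is bad. For small $\epsilon$ and $\kappa'$ close to $\kappa$, (8) bounds the probability that a given square is bad by $L^{-\beta}$ for some $\beta>3/2$. Squares farther apart than a constant $R$ are independent.

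The expected number of pairs of bad squares in a common column at distance greater than $R$ is $O(L^{3-2\beta})$. The expected number of bad squares within $R+c_0+2$ of the $x_1$-axis is $O(L^{1-\beta})$. Both tend to zero. Hence w.h.p., on each vertical line in $[-L,L]^2$, the function $G$ is nonzero and has the same sign at all critical points.

The critical set is compact. For each $x_1$ there is therefore a number $a$ with $aG>2(\lambda+\partial_1d)$ at all critical points on that line, and the same number works on nearby lines. A partition of unity gives a smooth function $a(x_1)$ with this property.

Put $\mu=\exp\int_0^{x_1}a$. Then the first two terms of (11) have a negative sum near the critical set. Taking $W_{12}=-c_1(1+\partial_2d)$ with $c_1$ large makes (11) hold on the whole closed square. A close enough smooth approximation of $W_{12}$ preserves the strict inequality. Finally, a large constant $W_{22}$ makes $W$ positive definite. ∎
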